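# Spectral Balancing for Robust $k$-Subset Selection: A Sharp Trade-off Between Corruption and Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust data pruning seeks a small subset of a corrupted dataset whose mean embedding matches that of the clean samples. Existing variance-based guarantees either charge every direction for at least the largest variance in the data, or adapt to each direction but break down at corruption rate $1/(d+1)$ in dimension $d$. We determine what is possible in between.

Say that a rule has *resolution* $r$ if its error along every unit vector $v$ is at most $A\sigma(v)+B\sqrt{\lambda_r}$. Here $\sigma(v)$ is the clean standard deviation along $v$, and $\lambda_r$ is the $r$-th eigenvalue of the clean covariance. For a known corruption bound $\psi$ and unrestricted dimension, resolution $r$ is attainable exactly when $\psi<1/(r+1)$. We give explicit coefficients, with $A\sim\sqrt{r\psi}$ and $B\sim\sqrt\psi$ as $\psi\to0$, and a polynomial-time reweighting algorithm that attains them up to arbitrarily small error. Our $A$ is exactly optimal for $r\ge2$. Our $B$ is optimal within a factor $\sqrt3$ when $1/\psi$ is an integer.

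It follows that the minimax squared error in $\tau$-regularized maximum mean discrepancy is $\Theta(\psi h)$, where $h=\max_j\min\{j,\lambda_j/\tau\}$ is the *h-index* of the spectrum, provided $h\ge1$ and $\psi(h+2)\le1/4$. For bounded features, the weights round to an unweighted $k$-subset at an extra cost of $O(1/k)$ along each fixed direction.

## 1 Introduction

Data pruning reduces the cost of training by replacing a large dataset with a representative subset. Large datasets contain corrupted samples, and the subset should represent only the clean ones. Acharya, Sanghavi, Dimakis and Dhillon [1] formulate this as robust moment matching. Their method, Geometric Median (GM) Matching, selects a subset whose mean embedding approximates the geometric median of the corrupted data.

### 1.1 Robustness vs. Diversity

The difficulty emphasized in [1] is that diverse clean samples resemble outliers. This also shows in the error bounds. Each direction $v$ of the embedding space defines a task, namely estimating the clean average of $\langle v,x\rangle$. The bound in [1] charges every task for the total variance. Estimators that are optimal in Euclidean norm charge every task for the largest eigenvalue. In both cases, one direction of large clean variation spoils the guarantee for all low-variance tasks.

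Ideally, each task would pay only for its own variance. Chen and Cherapanamjeri [2] showed that this is impossible once the corruption rate reaches $1/(d+1)$, which excludes high-dimensional and kernel embeddings.

We therefore ask: **how many directions of clean variation can a pruning rule tolerate at a given corruption rate, and at what cost?**

### 1.2 Overview of Our Approach

We let the error depend on the task's own variance and on the $r$-th eigenvalue. The leading $r-1$ eigenvalues may then be arbitrarily large without affecting the other tasks.

Our algorithm, *Spectral Balancing*, gives each sample a weight that decreases with its leverage in the top $r$ principal components of the weighted data. An operator inequality (Lemma 1) converts a fixed point of this rule into an error bound in every direction. Discrepancy rounding then produces a subset.

| Method | Error along a unit vector $v$ | Corruption tolerated | Polynomial time |
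|---|---|---|---|
| GM Matching [1] | $\sqrt{\operatorname{tr}\Sigma}$ | $\psi<1/2$ | yes |
| Euclidean estimators [3, 4] | $\sqrt{\psi\lambda_1}$ | $\psi<1/2$ | yes |
| Affine-equivariant median [2] | $\sqrt{d\psi}\,\sigma(v)$ | $\psi\le1/(6d)$ | none given |
| **Spectral Balancing** | $\sqrt{r\psi}\,\sigma(v)+\sqrt{\psi\lambda_r}$ | $\psi<1/(r+1)$ | yes |

The table gives orders of magnitude for $\psi$ at most half the stated threshold. Sampling and rounding errors are omitted.

### 1.3 Contributions

- **An algorithm for every resolution.** For known $\psi<1/(r+1)$, we prove a dimension-free bound with explicit coefficients and no assumption on the clean data (Theorem 1).
- **Lower bounds.** The threshold $1/(r+1)$ and the discarded fraction $r\psi$ are exactly optimal. So is the coefficient of $\sigma(v)$ for $r\ge2$. The other coefficient is optimal within $\sqrt3$ when $1/\psi$ is an integer (Theorem 2).
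- **The cost of corruption in regularized MMD.** The minimax squared error is $\Theta(\psi h)$ for every spectrum with $h\ge1$ and $\psi(h+2)\le1/4$. It is attained without knowing the spectrum (Theorem 3). This can be a factor of order $d$ below the bounds implied by all earlier rows of the table.
- **Subset selection.** For bounded features, an unweighted $k$-subset inherits the guarantee with an additional $O(1/k)$ error along each fixed direction (Theorem 4).

## 2 Related Work

**Robust mean estimation.** Efficient high-dimensional robust estimation began with [5, 6]. Filtering reaches breakdown point $1/2$ [3], and sum-of-squares attains the optimal order of Euclidean error up to that point [4]. Oliveira, Rico and Thompson [7] study the optimization landscape of reweighting methods for Euclidean error.

**Direction-dependent accuracy.** Lugosi and Mendelson [8] obtain direction-dependent confidence bounds for heavy-tailed samples under a moment-equivalence assumption. Chen and Cherapanamjeri [2] assume only a covariance. They prove the barrier $1/(d+1)$ and the rate $\sqrt{d\psi}$ in Mahalanobis norm, using Helly's theorem for the upper bound. Our warm-up adapts their Helly argument, and our lower bounds use simplex configurations like theirs. The cases $r=1$ and $r=d$ of Theorem 1 recover the Euclidean and Mahalanobis rates. Our subject is the range between them, for which we know of no earlier sharp result.

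**Reweighting rules.** Weights of the form $1/(1+\text{quadratic})$ come from Student $t$ estimation of location and scatter [9]. Outlier scores whitened on a leading eigenspace were used for list-decodable estimation in [10]. Spectral Balancing combines these two ideas.

**Moment matching.** Kernel herding [11] and kernel thinning [12] compress a given distribution. Our rounding step assembles known tools: binary-digit rounding [13], the Gram–Schmidt walk [14], and the augmentation of [15]. Covariance-regularized maximum mean discrepancy (MMD) is a standard metric in kernel testing [16, 17].

## 3 Problem Setup: Robust Data Pruning

### 3.1 Corruption Model

We observe embeddings $x_1,\dots,x_n$ in a real Hilbert space $\mathcal H$. At most $f$ of them are corrupted, where $1\le f<n$ is known. Put $\psi=f/n$.

A set $G\subseteq[n]$ is *admissible* if $|G|\ge n-f$. Write

$$\mu_G=\frac1{|G|}\sum_{i\in G}x_i,\qquad \Sigma_G=\frac1{|G|}\sum_{i\in G}(x_i-\mu_G)(x_i-\mu_G)^\top,\qquad \sigma_G(v)^2=\langle v,\Sigma_Gv\rangle .$$

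Let $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ be the eigenvalues of $\Sigma_G$, padded with zeros. As in [1], the target is the mean of the clean samples. Our guarantees hold for all admissible sets at once, so the adversary may inspect the entire dataset.

### 3.2 Resolution

**Definition 1.** A rule that maps datasets to points $z\in\mathcal H$ has *resolution $r$ with coefficients $(A,B)$* if, for every dataset, every admissible $G$ and every $v$,

$$|\langle v,z-\mu_G\rangle|\le A\,\sigma_G(v)+B\sqrt{\lambda_r(G)}\,\|v\|. \tag{1}$$

For example, if the clean samples lie in an affine subspace of dimension less than $r$, then $z$ must lie in that subspace.

For $(r+1)\psi<1$, define

$$A_r=\sqrt{\frac{r\psi}{1-(r+1)\psi}},\qquad B_r=\sqrt{\frac{\psi(1-\psi)}{(1-r\psi)(1-(r+1)\psi)}} .$$

### 3.3 Regularized MMD

For $\tau>0$, define

$$\mathrm{MMD}_{G,\tau}(z)=\big\|(\Sigma_G+\tau I)^{-1/2}(z-\mu_G)\big\|=\sup_{v\ne0}\frac{|\langle v,z-\mu_G\rangle|}{\sqrt{\sigma_G(v)^2+\tau\|v\|^2}} .$$

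**Definition 2.** The *h-index* of a nonincreasing nonnegative sequence $(\lambda_j)$ at scale $\tau$ is $h=\max_{j\ge1}\min\{j,\lambda_j/\tau\}$. We write $h_\tau(G)$ for the h-index of the spectrum of $\Sigma_G$.

The definition gives

$$\lambda_{\lfloor h\rfloor+1}\le h\tau,\qquad\text{and}\qquad \lambda_{\lceil h\rceil}\ge h\tau\ \text{ if }h>0. \tag{2}$$

## 4 Warm-Up: Matching Near the Clean Convex Hull

### 4.1 Vulnerability of the Geometric Median

It is stated in [1] that the geometric median lies in the convex hull of the clean samples. This can fail. Let $\psi<1/2$, split the clean samples equally between $(1,0)$ and $(-1,0)$, and put the $f$ outliers at $(0,L)$ with $L$ large. By symmetry the geometric median is $(0,t)$, and the first-order condition is $(1-\psi)t/\sqrt{1+t^2}=\psi$. Hence $t=\psi/\sqrt{1-2\psi}>0$. Since $\lambda_2(G)=0$, the geometric median does not have resolution $2$.

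### 4.2 A Nonconstructive Repair

**Proposition 1.** If $(r+1)f<n$, there is a point $z$ such that, for every $G$ of size $n-f$,

$$\operatorname{dist}\big(z,\operatorname{conv}\{x_i:i\in G\}\big)\le A_r\sqrt{\lambda_r(G)},$$

and (1) holds with $A=B=A_r$.

*Proof.* Call a probability vector $\omega$ *spread* if $\omega_i\le1/(n-(r+1)f)$ for all $i$. If $\omega$ is spread and supported on $G$, then Cauchy–Schwarz gives

$$\Big|\sum_i\omega_i\langle v,x_i-\mu_G\rangle\Big|\le\Big(|G|\sum_i\omega_i^2-1\Big)^{1/2}\sigma_G(v)\le A_r\sigma_G(v). \tag{3}$$

Choose $G^*$ of size $n-f$ minimizing $\lambda_r$, and let $\Pi$ project onto its leading $r-1$ eigenvectors. Let $Z_G$ be the convex set of means of spread vectors supported on $G\cap G^*$.

Any $r$ of the sets $Z_G$ intersect, because $G^*\cap G_1\cap\dots\cap G_r$ has at least $n-(r+1)f$ elements. By Helly's theorem in dimension $r-1$, all the sets $\Pi Z_G$ contain a common point $y$. Put $z=y+(I-\Pi)\mu_{G^*}$.

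Given $G$, choose $z_G\in Z_G$ with $\Pi z_G=y$. Applying (3) to $G^*$ gives $\|z-z_G\|\le A_r\sqrt{\lambda_r(G^*)}\le A_r\sqrt{\lambda_r(G)}$. Applying (3) to $G$ bounds $\langle v,z_G-\mu_G\rangle$. ∎

This explains the threshold $1/(r+1)$, but it searches over exponentially many sets. Its coefficient $B$ is also too large by a factor of about $\sqrt r$. Removing that factor is what produces the h-index.

## 5 Spectral Balancing

### 5.1 Robust Mean Estimation

After translation, the samples span a space of dimension less than $n$, which we identify with a subspace of $\mathbb R^n$. This requires only their Gram matrix. It suffices to prove our bounds for $v$ in this subspace, since projecting $v$ onto it preserves the error and $\sigma_G(v)$ and does not increase $\|v\|$.

Given an accuracy $\varepsilon\in(0,1]$, set

$$\eta=\frac{\varepsilon}{100n^2},\qquad b=f+2\eta n,\qquad \kappa=\frac{\eta}{2(1+b/\eta)},\qquad \pi(x)=\min\Big\{1,\frac{(x-1)_+}{\eta}\Big\}.$$

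> **Algorithm 1: Spectral Balancing**
>
> **Input:** the samples, integers $f,r\ge1$ with $(r+1)f<n$, accuracy $\varepsilon$, ridge $\gamma>0$.
>
> Start with $a_i=1$ for all $i$, and repeat:
>
> 1. *(Weighted moments.)* Compute $W=\sum_ia_i$, $\ z=\sum_ia_ix_i/W$, $\ y_i=x_i-z$ and $C=\sum_ia_iy_iy_i^\top+\gamma I$.
> 2. *(Leading components.)* Find $s>0$ such that $P=\pi(C/s)$ has trace $r$.
> 3. *(Leverage.)* Compute $\ell_i=y_i^\top PC^{-1}y_i$ and $p_i=a_i(1+b\ell_i)$.
> 4. *(Balance.)* If $|p_i-1|\le\eta$ for all $i$, return $w=a/W$. Otherwise choose a violating $i$ and multiply $a_i$ by $1-\kappa\operatorname{sign}(p_i-1)$.

The matrix $P$ is a soft projection onto the top $r$ eigenvectors of $C$. The number $s$ exists because $\operatorname{tr}\pi(C/s)$ decreases continuously from $n$ to $0$. At termination $a_i\approx1/(1+f\ell_i)$, and the total weight removed is at most about $rf$.

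### 5.2 Robust Moment Matching

To select $k$ samples, we round the inclusion probabilities $kw_i$ to $\{0,1\}$, one binary digit at a time. At each stage we pair the samples whose current digit is $1$. The Gram–Schmidt walk decides which member of each pair is rounded up. This preserves the subset size exactly and the mean approximately. Appendix E gives the details.

### 5.3 Theoretical Guarantees

**Theorem 1 (Resolution $r$).** Let $r\ge1$ and $(r+1)f<n$. For every dataset there is a probability vector $w$ with $w_i\le1/(n-rf)$ whose mean $z=\sum_iw_ix_i$ satisfies

$$|\langle v,z-\mu_G\rangle|\le A_r\,\sigma_G(v)+B_r\sqrt{\lambda_r(G)}\,\|v\| \tag{4}$$

for every admissible $G$ and every $v\in\mathcal H$.

Algorithm 1 returns weights $w_i\le(1+\varepsilon)/(n-rf)$ that satisfy (4) with the right side multiplied by $1+\varepsilon$ and increased by $3\sqrt\gamma\,\|v\|$. It takes $\operatorname{poly}(n,1/\varepsilon)\cdot\log(2+\Delta^2/\gamma)$ iterations, where $\Delta$ is the diameter of the data.

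Each coefficient has a lower bound that holds however large the other coefficient is.

**Theorem 2 (Optimality).** Let $\dim\mathcal H\ge n$. Suppose a rule, efficient or not, has resolution $r$ with finite coefficients $(A,B)$. Then:

1. $\psi<1/(r+1)$.
2. If $r\ge2$, then $A\ge A_r$.
3. If the rule outputs a weighted average of the samples, then on some dataset it gives zero weight to at least $rf$ samples.
4. If $f$ divides $n$, then $B\ge B_{r-1}\ge B_r/\sqrt3$.

When $r\psi\le1/2$, the ratio $B_r/B_{r-1}$ is $1+O(\psi)$.

Choosing $r$ from the data gives the optimal rate in regularized MMD.

**Theorem 3 (The h-index rate).** Let $\tau>0$ and $\psi\le1/8$.

1. Given only the samples, $f$ and $\tau$, at most $n$ runs of Algorithm 1 with $\varepsilon=1$ and $\gamma=\psi\tau$ produce weights $w_i\le2/n$ whose mean satisfies
$$\mathrm{MMD}_{G,\tau}(z)\le6\sqrt{\psi\,(h_\tau(G)+2)}$$
for every admissible $G$ with $\psi(h_\tau(G)+2)\le1/4$.
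2. Let $(\Lambda_j)$ be a nonincreasing nonnegative sequence whose h-index satisfies $h\ge1$ and $\psi(h+2)\le1/4$. There is a dataset in dimension $\lceil h\rceil+1$ on which every point $z$ has
$$\mathrm{MMD}_{G,\tau}(z)\ge\tfrac13\sqrt{\psi h}$$
for some admissible $G$ with $\lambda_j(G)\le\Lambda_j$ for all $j$.

Under the hypotheses of part 2, the minimax error over clean sets with spectrum at most $(\Lambda_j)$ therefore lies between $\frac13\sqrt{\psi h}$ and $11\sqrt{\psi h}$.

For comparison, Euclidean guarantees give squared error $O(\psi\lambda_1/\tau)$, and Mahalanobis guarantees give $O(\psi d)$. One might expect the answer to involve the effective dimension $N_\tau=\sum_j\lambda_j/(\lambda_j+\tau)$, which governs sampling error. The h-index can be much smaller than all three quantities:

- If $\lambda_1=d\tau$ and $\lambda_2=\dots=\lambda_d=\tau$, then $\lambda_1/\tau$ and $N_\tau$ have order $d$, whereas $h=1$.
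- If $\lambda_j=j^{-a}$ with $a>1$, then $\lambda_1/\tau=\tau^{-1}$ and $N_\tau\asymp\tau^{-1/a}$, whereas $h\asymp\tau^{-1/(a+1)}$ as $\tau\to0$.

The upper bound extends to the population mean under gross corruption.

**Corollary 1.** There are absolute constants $c_0,C_0>0$ with the following property. Draw $n$ independent samples from a distribution on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. Let an adversary inspect them and replace at most $f=\psi n$. Let $h$ and $N_\tau$ refer to $\Sigma$, and assume

$$\psi(h+1)\le c_0,\qquad n\ge C_0(N_\tau+2)\log(N_\tau+2)/\psi .$$

With probability at least $0.9$, the procedure of Theorem 3 with corruption bound $2f$ gives

$$\|(\Sigma+\tau I)^{-1/2}(z-\mu)\|\le C_0\sqrt{\psi(h+1)} .$$

Finally, we pass to subsets under the bounded-feature assumption of [1]. Write $\mu_S$ for the unweighted mean of $S$.

**Theorem 4 ($k$-subset selection).** Suppose $\|x_i\|\le R$ for all $i$, and the samples span a space of dimension $d$.

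1. Let $(r+1)f<n$ and $1\le k<n-rf$. A randomized polynomial-time algorithm selects exactly $k$ samples with the following property. For each fixed $v$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every admissible $G$ satisfies
$$|\langle v,\mu_S-\mu_G\rangle|\le A_r\sigma_G(v)+B_r\sqrt{\lambda_r(G)}\,\|v\|+\frac{17R\|v\|\sqrt{\log(2/\delta)}}{k}.$$
2. For $k\le n/2$, rounding the weights of Theorem 3 gives, for every $G$ covered by part 1 of that theorem,
$$\mathbb E\,\mathrm{MMD}_{G,\tau}(\mu_S)^2\le36\psi\,(h_\tau(G)+2)+\frac{161R^2}{\tau}\min\Big\{\frac1k,\frac d{k^2}\Big\}.$$

### 5.4 Computational Considerations

We work in exact real arithmetic, with symmetric eigendecomposition as a primitive. Each iteration of Algorithm 1 uses one decomposition of an $n\times n$ matrix. Step 2 then solves an equation that is piecewise linear in $1/s$. Once the Gram matrix is formed, the running time is independent of the embedding dimension and logarithmic in the size of the outliers.

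## 6 Conclusion and Limitations

Resolution $r$ is possible exactly below corruption rate $1/(r+1)$, and in the worst case it requires discarding a fraction $r\psi$ of the data. Optimizing over $r$ shows that the h-index of the spectrum governs the cost of corruption in regularized MMD.

The corruption bound must be known. Theorem 3 does not cover $\psi(h+2)>1/4$. The lower bounds place no restriction on feature norms, so smaller errors may be possible when $R$ is small. The dimension-free $1/k$ rate holds for each fixed direction, not uniformly over directions. We have not optimized the running time or evaluated the method experimentally.

## References

[1] A. Acharya, S. Sanghavi, A. G. Dimakis, I. S. Dhillon. Geometric median matching for robust $k$-subset selection from noisy data. arXiv:2504.00564, 2025.

[2] Z. Chen, Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758, 2023.

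[3] B. Zhu, J. Jiao, J. Steinhardt. Robust estimation via generalized quasi-gradients. *Information and Inference*, 2022.

[4] H. Chen, D. N. Sridharan, D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305, 2024.

[5] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[6] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

[7] R. I. Oliveira, Z. F. Rico, P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

[8] G. Lugosi, S. Mendelson. Multivariate mean estimation with direction-dependent accuracy. arXiv:2010.11921, 2020.

[9] J. T. Kent, D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 1991.

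[10] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS, 2021.

[11] Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI, 2010.

[12] R. Dwivedi, L. Mackey. Generalized kernel thinning. ICLR, 2022.

[13] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

[14] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018.

[15] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

[16] Z. Harchaoui, F. Bach, É. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. NeurIPS, 2007.

[17] O. Hagrass, B. Sriperumbudur, B. Li. Spectral regularized kernel two-sample tests. *Annals of Statistics*, 2024.

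[18] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

---

# Supplementary Material

For a symmetric matrix $M$, we write $M[v]=\langle v,Mv\rangle$.

## A An Operator Inequality

In the application below, $F$ is the whitened scatter of the retained clean mass, and $D$ is the remaining scatter. The lemma turns a single trace bound on $D$ into a bound in every direction.

**Lemma 1.** Let $F,D,Y,P$ be positive semidefinite matrices and let $y>0$. Assume:

- $F+D=I$.
- $P$ commutes with $Y$, $\ P\preceq I$, and $\operatorname{tr}P=r$.
- $P=I$ on the spectral subspace $\{Y<y\}$, and $P=0$ on $\{Y>y\}$.
- Either $y\ge1$, or $F\preceq Y+Z$ for some $Z\succeq0$ of rank at most $r-1$.

If $\operatorname{tr}(PD)\le1-\beta$ with $\beta\in[0,1]$, then for every $\xi$,

$$\sqrt{\beta\,D[\xi]}\le\sqrt{(1-\beta)F[\xi]}+\sqrt{Y[\xi]} .$$

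*Proof.* Let $J=(I-Y)_+^{1/2}$.

**Step 1: $\|D^{1/2}J\|^2\le\operatorname{tr}(PD)$.** If $y\ge1$, then $J^2\preceq P$, and the claim follows.

Suppose $y<1$, and put $E=(yI-Y)_+$. Since $J^2\preceq(1-y)I+E$ and $D\preceq I$,

$$\|D^{1/2}J\|^2=\|D^{1/2}J^2D^{1/2}\|\le1-y+\operatorname{tr}(ED).$$

It remains to show that $\operatorname{tr}((P-E)D)\ge1-y$.

Both $P$ and $E$ are supported on $V=\{Y\le y\}$, where $J$ is invertible. For the rest of this step, compress all matrices to $V$. Then $D\succeq J^2-Z$, so the positive semidefinite matrix $\widetilde D=J^{-1}DJ^{-1}$ has at most $r-1$ eigenvalues below $1$. Hence $\widetilde D\succeq I-\Pi$ for an orthogonal projection $\Pi$ of rank at most $r-1$.

We also have $J(P-E)J\succeq(1-y)P$. On $\{Y=y\}$ this is an equality. On an eigenspace $\{Y=a\}$ with $a<y$, it reads

$$(1-a)(1-y+a)=1-y+a(y-a)\ge1-y .$$

Combining the two inequalities,

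$$\operatorname{tr}((P-E)D)=\operatorname{tr}\big(J(P-E)J\,\widetilde D\big)\ge(1-y)\operatorname{tr}\big(P(I-\Pi)\big)\ge1-y .$$

**Step 2: comparing angles.** Let $\|\xi\|=1$. Define $\theta,\varphi,\theta_0\in[0,\pi/2]$ by

$$\cos\theta=\|D^{1/2}\xi\|,\qquad\cos\varphi=\|J\xi\|,\qquad\sin\theta_0=\sqrt\beta .$$

We claim that $\theta_0\le\theta+\varphi$. This is clear if $\theta$ or $\varphi$ equals $\pi/2$. Otherwise, set $q=D\xi/\cos\theta$ and $q'=J^2\xi/\cos\varphi$. These vectors have norm at most $1$, and their components along $\xi$ are $\cos\theta$ and $\cos\varphi$. Their components orthogonal to $\xi$ therefore have norms at most $\sin\theta$ and $\sin\varphi$. By Step 1,

$$\cos(\theta+\varphi)\le\langle q,q'\rangle=\frac{\langle D^{1/2}\xi,(D^{1/2}J)J\xi\rangle}{\cos\theta\cos\varphi}\le\|D^{1/2}J\|\le\cos\theta_0 .$$

This proves the claim. Since $I-J^2\preceq Y$, we conclude that

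$$\sqrt{\beta D[\xi]}-\sqrt{(1-\beta)F[\xi]}=\sin(\theta_0-\theta)\le\sin\varphi\le\sqrt{Y[\xi]} .\qquad∎$$

## B Proof of Theorem 1

### B.1 Convergence of the Updates

**Lemma 2.** Algorithm 1 stops after $O\big(n^2\eta^{-3}\log(2+2n\Delta^2/\gamma)\big)$ iterations.

*Proof.* Let $\Gamma(x)=\int_0^x\pi(u)\,du/u$, a nonnegative nondecreasing function. With $C=C(a)$ as in Step 1, define

$$\Phi(a)=\sum_i(a_i-\log a_i)+b\min_{s>0}\big\{\operatorname{tr}\Gamma(C/s)+r\log s\big\}.$$

The derivative of the expression in braces with respect to $\log s$ is $r-\operatorname{tr}\pi(C/s)$, which is nondecreasing. So the algorithm's $s$ is a minimizer.

Suppose $a_i$ is multiplied by $1+t$, where $|t|\le1/2$. Recentering only decreases scatter, so the new matrix is at most $C'=C+ta_iy_iy_i^\top$ in the Loewner order. We may bound the new potential using $C'$ and the old $s$.

The function $\Gamma(x)+\eta^{-1}\log x$ is concave, because its derivative $(\pi(x)+\eta^{-1})/x$ is continuous and nonincreasing. The trace of a concave function of a matrix lies below its tangent. Put $\nu=a_iy_i^\top C^{-1}y_i\in[0,1]$, so that $\det C'/\det C=1+t\nu$. Then

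$$\operatorname{tr}\Gamma(C'/s)-\operatorname{tr}\Gamma(C/s)\le ta_i\ell_i+\eta^{-1}\big(t\nu-\log(1+t\nu)\big).$$

Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the potential changes by at most

$$t(p_i-1)+(1+b/\eta)t^2 .$$

For the step taken by the algorithm, this is at most $-\kappa\eta/2$.

Initially, taking $s=n\Delta^2+\gamma$ gives $\Phi\le n+br\log(n\Delta^2+\gamma)$. At any iterate, $\operatorname{tr}P=r<n$ forces $(1+\eta)s>\gamma$, so $\Phi\ge n+br\log(\gamma/2)$. Since $br\le n$, the iteration bound follows. ∎

We record the parameters at termination. We have $\sum_ia_i\ell_i=\operatorname{tr}(PC^{-1}(C-\gamma I))\le r$, and hence

$$W\le\sum_ip_i\le W+rb. \tag{5}$$

Using $|p_i-1|\le\eta$, $\ r\le n-2$ and $n-(r+1)f\ge1$, we obtain

$$b\le\Big(1+\frac\varepsilon{50}\Big)f,\qquad W\ge\Big(1-\frac\varepsilon{50}\Big)(n-rf),\qquad W-b\ge\Big(1-\frac\varepsilon{50}\Big)\big(n-(r+1)f\big). \tag{6}$$

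### B.2 Bounding the Estimation Error

**Lemma 3.** At termination, for every admissible $G$ and every $v$,

$$|\langle v,z-\mu_G\rangle|\le\sqrt{\frac{rb}{W-b}}\,\sigma_G(v)+\sqrt{\frac{(1+\eta)\,b\,\min\{(n-f)\lambda_r(G),\,s\}}{W(W-b)}}\,\|v\|+3\sqrt\gamma\,\|v\| .$$

Moreover, if $r\ge2$, then $s\le2\big(n\lambda_{r-1}(G)+\gamma\big)$.

*Proof.* **Step 1: splitting the weights.** Put $m=\sum_ip_i-b$. Then

$$0<W-b\le m\le(1-\eta)n-f\le(1-\eta)(n-f).$$

Let $g_i=m/|G|$ for $i\in G$ and $g_i=0$ otherwise. Thus $g_i\le1-\eta\le p_i$. Split $a_i=u_i+u_i'$, where $u_i=a_ig_i/p_i$. Both parts are nonnegative, $u_i\le g_i$, and

$$\sum_iu_i'(1+b\ell_i)=\sum_i(p_i-g_i)=b. \tag{7}$$

Let $\alpha=\sum_iu_i'\in(0,b]$ and $U=\sum_iu_i=W-\alpha$. Then $W-b\le U\le m$. Define

$$\bar x=\frac1U\sum_iu_ix_i,\qquad T=\sum_iu_i(x_i-\bar x)(x_i-\bar x)^\top .$$

Since $u_i\le g_i$, we have $T\preceq m\Sigma_G$. We bound $\bar x-\mu_G$ and $z-\bar x$ separately.

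**Step 2: the cost of downweighting clean samples.** Put $c_i=\langle v,x_i-\mu_G\rangle$ and $\bar c=\langle v,\bar x-\mu_G\rangle$. Then

$$\sum_i(g_i-u_i)c_i=-U\bar c,\qquad\sum_i(g_i-u_i)c_i^2=m\sigma_G(v)^2-T[v]-U\bar c^2 .$$

Apply Cauchy–Schwarz with the weights $g_i-u_i$, whose sum is $m-U$, and rearrange. This gives

$$\bar c^2\le\Big(\frac1U-\frac1m\Big)\big(m\sigma_G(v)^2-T[v]\big). \tag{8}$$

**Step 3: the pull of the remaining mass.** Let $e=z-\bar x$, $\ K=\sum_iu_i'y_iy_i^\top$ and $M=K+Uee^\top$. Then

$$C=(T+\gamma I)+M .$$

Since $\sum_iu_i'y_i=Ue$, Cauchy–Schwarz gives $U^2ee^\top\preceq\alpha K$. Consequently,

$$\frac{UW}{\alpha}\,ee^\top\preceq M\preceq\frac WU\,K. \tag{9}$$

Set $F=C^{-1/2}(T+\gamma I)C^{-1/2}$ and $D=C^{-1/2}MC^{-1/2}$. By (7) and (9),

$$\operatorname{tr}(PD)\le\frac WU\sum_iu_i'\ell_i=\frac WU\Big(1-\frac\alpha b\Big)=1-\beta,\qquad\text{where }\beta=\frac{\alpha(W-b)}{bU}\in(0,1]. \tag{10}$$

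Let $t=\min\{\lambda_r(T)+\gamma,\,s\}$ and $y=t/s$. Define $Y$ on the eigenspace of $C$ with eigenvalue $c$ to be $t/s$ if $c\in[s,(1+\eta)s]$, and $t/c$ otherwise. Then

$$tC^{-1}\preceq Y\preceq(1+\eta)\,tC^{-1}.$$

Also $P=I$ on $\{Y<y\}$ and $P=0$ on $\{Y>y\}$. If $t=s$, then $y=1$. Otherwise $T+\gamma I$ is at most $tI$ plus a positive semidefinite matrix of rank at most $r-1$. In either case Lemma 1 applies. With $\xi=C^{1/2}v$, it gives

$$\sqrt{\beta M[v]}\le\sqrt{(1-\beta)(T[v]+\gamma\|v\|^2)}+\sqrt{(1+\eta)t}\,\|v\| .$$

By (9), $\langle v,e\rangle^2\le\alpha M[v]/(UW)$. Direct calculation gives

$$\frac{\alpha}{UW\beta}=\frac b{W(W-b)},\qquad\frac{(1-\beta)\,b}{W(W-b)}=\frac1{W-b}-\frac1U .$$

Therefore

$$|\langle v,e\rangle|\le\sqrt{\Big(\frac1{W-b}-\frac1U\Big)\big(T[v]+\gamma\|v\|^2\big)}+\sqrt{\frac{(1+\eta)\,bt}{W(W-b)}}\,\|v\|. \tag{11}$$

**Step 4: combining the bounds.** By Cauchy–Schwarz and (8), the sum of $|\bar c|$ and the first term of (11) is at most

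$$\sqrt{\Big(\frac1{W-b}-\frac1m\Big)\big(m\sigma_G(v)^2+\gamma\|v\|^2\big)}\le\sqrt{\frac{rb}{W-b}}\,\sigma_G(v)+\sqrt{\frac\gamma{W-b}}\,\|v\| .$$

The last inequality uses $m-(W-b)\le rb$, which follows from (5). For the second term of (11), use $t\le\min\{(n-f)\lambda_r(G),s\}+\gamma$. Since $b<W$ and $W-b\ge0.98$, the two terms involving $\gamma$ total at most $3\sqrt\gamma\,\|v\|$. This proves the first claim.

**Step 5: bounding $s$.** Let $r\ge2$ and $t'=\lambda_{r-1}(T)+\gamma$. The compression of $F$ to $\{C\ge s\}$ has all eigenvalues at most $1$, and at most $r-2$ of them exceed $t'/s$. The matrix $P$ is supported on this subspace, with $0\preceq P\preceq I$ and $\operatorname{tr}P=r$. Hence $\operatorname{tr}(PF)\le r-2+2t'/s$. By (10), $\operatorname{tr}(PF)\ge r-1$. Thus $s\le2t'\le2(n\lambda_{r-1}(G)+\gamma)$. ∎

### B.3 Completing the Proof

Substituting (6) into Lemma 3 bounds the two coefficients by $(1+\varepsilon)A_r$ and $(1+\varepsilon)B_r$. Also $w_i\le p_i/W\le(1+\varepsilon)/(n-rf)$. Together with Lemma 2, this proves the algorithmic statement.

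For the exact statement, let $\varepsilon,\gamma\to0$ and take a convergent subsequence of the probability vectors $w$. ∎

## C Proof of Theorem 2

Throughout, $e_0,e_1,\dots$ denote orthonormal vectors.

**Part 1.** Suppose $(r+1)f\ge n$. Divide the samples into $N=\lceil n/f\rceil\le r+1$ nonempty groups of size at most $f$, and place group $j$ at $e_j$. Let $G_j$ omit group $j$. Its affine hull has dimension $N-2<r$, so $\lambda_r(G_j)=0$.

Both $e_j$ and $\sum_ie_i$ have zero variance on $G_j$. Hence (1) forces $\langle e_j,z\rangle=0$ for every $j$, and also $\sum_j\langle e_j,z\rangle=1$. This is a contradiction.

**Parts 2 and 3.** Fix $\delta>0$. Place $f$ samples at each of the linearly independent points $e_0+\delta e_j$, for $j=1,\dots,r$. Place the remaining samples at $0$.

Omitting group $j$ gives $\lambda_r=0$, so (1) forces $z$ into the span of the other groups. These $r$ spans intersect only at $0$, so $z=0$. Taking the inner product with $e_0$ shows that a weighted average equal to $0$ gives no weight to the $rf$ nonzero samples. This proves part 3.

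Now let $G$ omit $f$ samples at the origin, and put $q=rf/(n-f)$, which is less than $1$ by part 1. Along $e_0$, the set $G$ has mean $q$ and variance $q(1-q)$. If $r\ge2$, then $\lambda_r(G)\le\lambda_2(G)\le\delta^2$. So (1) gives

$$q\le A\sqrt{q(1-q)}+B\delta .$$

Letting $\delta\to0$ yields $A^2\ge q/(1-q)=A_r^2$.

**Part 4.** Let $N=n/f\ge r+2$ and $N'=N-r+1$. Place $f$ samples at $L_je_j$ for $j=1,\dots,N$, where $L_j=L$ for $j<r$ and $L_j=1$ otherwise. We will let $L\to\infty$.

Let $G_i$ omit group $i$. Every unit vector orthogonal to $e_1,\dots,e_{r-1}$ has variance at most $1/(N-1)$ on $G_i$. Hence $\lambda_r(G_i)\le1/(N-1)$.

Write $\omega_j=\langle e_j,z\rangle/L_j$. For $i<r$, applying (1) to $G_i$ and $e_i$ gives $|\omega_i|\le B/L$. For $i\ge r$, take

$$v_i=e_i-\frac1{N'}\sum_j\frac{e_j}{L_j}.$$

The function $\langle v_i,\cdot\rangle$ equals $-1/N'$ throughout $G_i$, and $\|v_i\|^2\to1-1/N'$. Thus (1) gives

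$$\omega_i-\frac1{N'}\sum_j\omega_j+\frac1{N'}\le\frac{B\|v_i\|}{\sqrt{N-1}} .$$

Sum over the $N'$ indices $i\ge r$. The left side becomes $1-\sum_{j<r}\omega_j$, which tends to $1$. Therefore

$$B^2\ge\frac{N-1}{N'(N'-1)}=B_{r-1}^2 .$$

Finally, $B_r^2/B_{r-1}^2=(N-r+1)/(N-r-1)\le3$. ∎

## D Proofs of Theorem 3 and Corollary 1

### D.1 Upper Bound

For $r=1,2,\dots,\lfloor1/(4\psi)\rfloor$, run Algorithm 1 with $\varepsilon=1$ and $\gamma=\psi\tau$. Return the first output with $s\le2rn\tau$, or the last output if there is none. In every run, (6) gives

$$b\le1.02\psi n,\qquad W\ge0.735n,\qquad W-b\ge0.49n .$$

In particular, $w_i\le2/n$.

Fix $G$ as in the theorem and put $h=h_\tau(G)$. The value $r^*=\lfloor h\rfloor+2$ lies in the search range. By (2) and Lemma 3, the run at $r^*$ has $s\le2(nh\tau+\psi\tau)\le2r^*n\tau$. So the procedure stops at some $r\le h+2$ with $s\le2rn\tau$. For this run, Lemma 3 gives

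$$|\langle v,z-\mu_G\rangle|\le\sqrt{r\psi}\,\big(1.5\,\sigma_G(v)+5.5\sqrt\tau\,\|v\|\big)\le6\sqrt{r\psi}\,\sqrt{\sigma_G(v)^2+\tau\|v\|^2}.$$

This proves part 1.

### D.2 Lower Bound

Let $j=\lceil h\rceil$, $\ q=f/(n-f)$ and $L=\sqrt{h\tau/q}$. Place $f$ samples at each of $Le_1,\dots,Le_{j+1}$, and the rest at $0$. Let $G_i$ omit group $i$. Its covariance has rank at most $j$ and norm at most $qL^2=h\tau$. By (2), its spectrum is bounded by $(\Lambda_l)_{l\ge1}$.

Let $\mathcal E=\max_i\mathrm{MMD}_{G_i,\tau}(z)$. Testing $G_i$ along $e_i$ gives $|\langle e_i,z\rangle|\le\mathcal E\sqrt\tau$. Testing $G_{j+1}$ along $(e_1+\dots+e_j)/\sqrt j$ then gives

$$\sqrt j\,\big(qL-\mathcal E\sqrt\tau\big)\le\mathcal E\sqrt{(h+1)\tau}.$$

Since $qL=\sqrt{qh\tau}$ and $h+1\le2j$, we obtain $\mathcal E\ge\sqrt{qh}/(1+\sqrt2)\ge\sqrt{\psi h}/3$. ∎

### D.3 The Population Mean

We use the following case of the intrinsic-dimension matrix Chernoff bound [18, Theorem 7.2.1]. Let $X_i$ be independent matrices with $0\preceq X_i\preceq LI$. If $\sum_i\mathbb EX_i\preceq M$ and $\|M\|\ge L$, then

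$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge2\|M\|\Big)\le\frac{2\operatorname{tr}M}{\|M\|}\Big(\frac e4\Big)^{\|M\|/L}.$$

Let $\xi_i=(\Sigma+\tau I)^{-1/2}(x_i^0-\mu)$, where $x_i^0$ is the sample before corruption. Its covariance $Q$ satisfies $Q\preceq I$ and $\operatorname{tr}Q=N_\tau$. Let $\mathcal T$ be the set of indices with $\|\xi_i\|^2\le L:=100(N_\tau+2)/\psi$. Each index lies outside $\mathcal T$ with probability at most $\psi/100$.

For large enough $C_0$, each of the following events has probability at least $0.99$.

- $|\mathcal T|\ge n-f$, by Markov's inequality.
- $\sum_{i\in\mathcal T}\xi_i\xi_i^\top\preceq4nI$, by the Chernoff bound with $M=n(Q+e_1e_1^\top)$.
- $\|\sum_{i\in\mathcal T}\xi_i\|\le n\sqrt\psi/10+10\sqrt{nN_\tau}$, by Cauchy–Schwarz for the mean and Chebyshev's inequality for the fluctuation.

Assume all three hold. Remove the corrupted indices from $\mathcal T$ to obtain $G$, so that $|G|\ge n-2f\ge n/2$. The removed vectors $\xi_i$ have a sum of norm at most $\sqrt{4nf}$. Hence

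$$\|(\Sigma+\tau I)^{-1/2}(\mu_G-\mu)\|=O(\sqrt\psi),\qquad\Sigma_G\preceq8(\Sigma+\tau I).$$

The second inequality implies $h_\tau(G)\le8(h+1)$ and

$$\|(\Sigma+\tau I)^{-1/2}(z-\mu_G)\|\le3\,\mathrm{MMD}_{G,\tau}(z).$$

For small enough $c_0$, Theorem 3 applies to $G$ with corruption rate $2\psi$. The triangle inequality completes the proof. ∎

## E Proof of Theorem 4

We use the main theorem of [14]. Given vectors $v_j$ of norm at most $1$, a randomized polynomial-time algorithm finds signs $\chi_j$ such that, for all $\theta$,

$$\mathbb E\exp\Big\langle\theta,\sum_j\chi_jv_j\Big\rangle\le\exp(20\|\theta\|^2). \tag{12}$$

In particular, the signed sum has mean zero and covariance at most $40I$.

**Lemma 4.** Suppose $\|x_i\|\le R$, and let $w$ be a probability vector with $kw_i\le1$ and mean $z$. In polynomial time one can sample a $k$-subset $S$ with $\Pr(i\in S)=kw_i$ such that, for all $\theta$,

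$$\mathbb E\exp\langle\theta,k(\mu_S-z)\rangle\le\exp(54R^2\|\theta\|^2),\qquad\mathbb E\|\mu_S-z\|^2\le161R^2\min\Big\{\frac1k,\frac d{k^2}\Big\}.$$

*Proof.* Let $L=\lceil\log_2n\rceil$ and $Q_i=k(w_1+\dots+w_i)$. Draw $\upsilon$ uniformly from $[0,1)$, and set

$$q_i=2^{-L}\big(\lfloor2^LQ_i+\upsilon\rfloor-\lfloor2^LQ_{i-1}+\upsilon\rfloor\big).$$

This rounds each $kw_i$ without bias to an adjacent multiple of $2^{-L}$, and keeps the sum equal to $k$. The vector $\sum_iq_ix_i-kz$ has mean zero and norm at most $R$. By Hoeffding's lemma, its moment generating function is at most $\exp(R^2\|\theta\|^2/2)$.

For $l=L,\dots,1$, consider the entries of $q$ that are odd multiples of $2^{-l}$. Their number is even and at most $k2^l$. Pair them arbitrarily. To the $j$-th pair $(i,i')$, associate the vector

$$v_j=\frac1{\sqrt2}\Big(\frac{x_i-x_{i'}}{2R},\ e_j\Big),$$

where the $e_j$ are new orthonormal coordinates. Draw signs satisfying (12). Add $2^{-l}\chi_j$ to $q_i$ and subtract it from $q_{i'}$. All entries become multiples of $2^{1-l}$ in $[0,1]$, and their sum remains $k$. After the last stage, $q$ is the indicator of a $k$-subset.

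Condition on the stages before stage $l$. Applying (12) to the new coordinates shows that the signs have mean zero and covariance at most $80I$. So $q$ evolves as a martingale. The increment of $\sum_iq_ix_i$ has expected squared norm at most

$$4^{-l}\cdot80\cdot4R^2\cdot k2^{l-1}=160kR^22^{-l}.$$

Applying (12) to the original coordinates bounds the moment generating function of this increment by $\exp(160\cdot4^{-l}R^2\|\theta\|^2)$.

Combining the stages gives the first claim, since $1/2+160/3<54$. It also gives $\mathbb E\|k(\mu_S-z)\|^2\le161kR^2$. Finally, the first claim implies that $k(\mu_S-z)$ has covariance at most $108R^2I$, which gives the bound involving $d$. ∎

For part 1 of Theorem 4, run Algorithm 1 with $\varepsilon=1/(4nk)$ and $\gamma=R^2/(36k^2)$. The running time is polynomial because $\Delta\le2R$. Since $k<n-rf$, the weights satisfy $kw_i\le1$.

We have $A_r,B_r\le n$, $\ \sigma_G(v)\le R\|v\|$ and $\lambda_r(G)\le R^2$. So the weighted mean satisfies (4) with an additional error of at most $R\|v\|/k$. By Lemma 4 and a Chernoff bound, with probability at least $1-\delta$,

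$$|\langle v,\mu_S-z\rangle|\le\frac{15R\|v\|\sqrt{\log(2/\delta)}}k .$$

Adding the two errors proves part 1.

For part 2, the weights of Theorem 3 satisfy $kw_i\le1$. Since $\mathbb E\mu_S=z$,

$$\mathbb E\,\mathrm{MMD}_{G,\tau}(\mu_S)^2\le\mathrm{MMD}_{G,\tau}(z)^2+\tau^{-1}\,\mathbb E\|\mu_S-z\|^2 .$$

Theorem 3 and Lemma 4 bound the two terms. ∎
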